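# A Square-Root Law for the Return on Exploration in Metalearning Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm explores by giving up reward now in order to know more later, and a metalearner may also explore on behalf of future tasks. We bound how much of this investment can be recovered in Bayesian linear bandits with Gaussian action sets. Consider any algorithm, and any bounded joint prior on $N$ tasks of length $T$ whose posterior means stay away from zero. We prove that giving up $G$ units of reward returns at most $O(\sqrt{GN}\log^2T+N\log^4T)$. The bound does not depend on the dimension, and the square root cannot be improved. Hence the greedy rule is within an additive $O(\log^4T)$ per task of the Bayes-optimal algorithm, even when the regret itself grows linearly with the dimension. A wrong prior adds at most a constant times its Kullback–Leibler divergence. For tasks drawn from an unknown Gaussian, we give an efficient prior update that uses no forced exploration and competes with the optimal algorithm that knows the prior.

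## 1 INTRODUCTION

A learner in a stochastic bandit problem sees only the reward of the action it takes, so each action both earns and informs. When the unknown parameter has a prior, there is a best way to balance the two. It is given by a dynamic program over posteriors, which can rarely be solved. Algorithms are therefore usually judged by regret upper bounds or against one another, and their distance from the optimum remains unknown.

Metalearning adds to the difficulty. The learner meets $N$ related instances of length $T$ and learns their distribution along the way, so an action may pay off many instances later. Peleg, Pearl and Meir (2022) studied this problem for $d$-dimensional linear bandits with an unknown Gaussian prior. They compare an algorithm that estimates the prior with a copy of itself that knows it. To align the posteriors of the two copies, both must open every instance with $\tau\ge d$ random actions. These rounds also supply unbiased data for estimating the prior. Whether they can be removed was left open.

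Behind that question lies a more basic one: when fresh random actions are offered in every round, what is exploration worth, within an instance or across instances? We address it for Gaussian action sets, without assuming that the prior is Gaussian, smooth or independent across instances. Our results are as follows.

- **A square-root law.** If posterior means stay away from zero, any algorithm that spends $G$ on exploration recovers at most $\tilde O(\sqrt{GN}+N)$, in every dimension (Theorem 1). The exponent $1/2$ is sharp (Proposition 1).
- **The optimum up to an additive polylogarithm.** Under the same condition, the optimal regret equals a supervised-learning quantity up to $O(\log^4T)$ per instance, and the greedy rule attains it to that accuracy. Weaker rates hold for all bounded priors (Corollary 1).
- **The cost of a wrong prior.** Running the greedy rule with a wrong prior adds at most a multiple of the Kullback–Leibler divergence (Theorem 2).
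- **Metalearning without forced exploration.** For an unknown Gaussian prior whose mean is bounded away from zero, an efficient algorithm comes within $O(d^2\log(1+N/d)+N\log^4T)$ of the optimum. In high dimension, and after $O(d)$ instances, it outperforms every algorithm with $d$ forced rounds per instance, including those that know the prior (Theorem 3).

## 2 PRELIMINARIES AND SETTING

Matrices are written in bold, with operator norm $\|\cdot\|_{\rm op}$ and Frobenius norm $\|\cdot\|_F$. For a random variable, $\|U\|_p$ is the $L^p$ norm. We write $\gamma=\mathcal N(0,\mathbf I_d)$ and $\ell=\ln(eT)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the number of actions $K$ and the noise level $\sigma$. Their values may change from line to line.

### 2.1 Setting and Assumptions

The parameters $\Theta=(\theta_1,\dots,\theta_N)$ of the instances are drawn from a joint prior $P$ on $(\mathbb R^d)^N$. We number the rounds $s=1,\dots,NT$ consecutively and write $\theta_{(s)}$ for the parameter of the instance containing round $s$.

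In round $s$ the learner is offered a set $\mathcal A_s$, picks $A_s\in\mathcal A_s$, and observes $x_s=A_s^\top\theta_{(s)}+\xi_s$. The noise terms $\xi_s\sim\mathcal N(0,\sigma^2)$ are independent of each other, of $\Theta$ and of the offered sets.

**Assumption 1.** Each $\mathcal A_s$ consists of $K\ge2$ independent draws from $\gamma$, independent of $\Theta$ and of the past.

A general action covariance $\boldsymbol\Sigma_{\mathcal A}$ reduces to this case on replacing $\theta$ by $\boldsymbol\Sigma_{\mathcal A}^{1/2}\theta$.

**Assumption 2.** Almost surely, $\|\theta_n\|\le1$ for every $n$.

The prior may be discrete, sparse or multimodal. The instances may be dependent in any way, for example through an unknown hyperparameter.

### 2.2 Algorithms and Regret Definition

An algorithm $\pi$ is any rule, possibly randomized, that chooses $A_s$ from $\mathcal A_s$ using the past. Its Bayesian regret and the optimal regret are

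$$R(\pi)=\sum_s\mathbb E\Big[\max_{A\in\mathcal A_s}A^\top\theta_{(s)}-A_s^\top\theta_{(s)}\Big],\qquad R^*=\inf_\pi R(\pi).\tag{1}$$

The infimum includes algorithms that know $P$, $N$ and $T$.

Let $\mathcal F_s$ contain everything the algorithm has seen or generated before round $s$, and put $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Let $\mu_s$ and $\boldsymbol\Sigma_s$ be the mean and covariance of $\theta_{(s)}$ given $\mathcal F_s$, always under the true prior. Assumption 2 gives $\|\mu_s\|\le1$ and $\operatorname{tr}\boldsymbol\Sigma_s\le1$.

Two algorithms have a special role. The *passive* algorithm picks uniformly from $\mathcal A_s$, so it collects ordinary regression data. We denote its expectations by $\mathbb E^\circ$. The *greedy* algorithm $\mathrm{GR}(\hat P)$ computes the posterior mean of $\theta_{(s)}$ under an assumed prior $\hat P$. It takes the unit vector $e_s$ in that direction, or a fixed unit vector if the mean is zero, and plays the action maximizing $A^\top e_s$.

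Let $\kappa$ be the expected maximum of $K$ independent standard normal variables, and define

$$
\begin{aligned}
R^\circ&=\kappa\sum_s\mathbb E^\circ\big[\|\theta_{(s)}\|-\|\mu_s\|\big],\\
G(\pi)&=\sum_s\mathbb E\Big[\max_{A\in\mathcal A_s}A^\top\mu_s-A_s^\top\mu_s\Big],\\
\Gamma(\pi)&=\kappa\sum_s\big(\mathbb E\|\mu_s\|-\mathbb E^\circ\|\mu_s\|\big).
\end{aligned}\tag{2}
$$

The quantity $R^\circ$ is determined by the learning curve of Bayesian regression and involves no planning. The *cost of exploration* $G(\pi)\ge0$ is the expected immediate reward that $\pi$ passes up. It is zero for $\mathrm{GR}(P)$. The *return on exploration* $\Gamma(\pi)$ measures how much more valuable the posteriors of $\pi$ are than passive ones.

For a fixed vector $V$ we have $\mathbb E\max_{A\in\mathcal A_s}A^\top V=\kappa\|V\|$. Also, $\mathbb E[A_s^\top\theta_{(s)}]=\mathbb E[A_s^\top\mu_s]$. Therefore

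$$R(\pi)=R^\circ+\underbrace{G(\pi)}_{\text{cost}}-\underbrace{\Gamma(\pi)}_{\text{return}}.\tag{3}$$

## 3 RETURN ON EXPLORATION

Rounds in which the posterior mean is nearly zero need separate treatment, because exploring in them is nearly free. For $r\in(0,1]$, let

$$Z^\circ(r)=\sum_s\mathbb P^\circ(\|\mu_s\|<r),\qquad \Lambda=C_\star\Big(\frac{N\ell^4}{r^3}+rZ^\circ(r)\Big).\tag{4}$$

Here $C_\star$ is a sufficiently large constant, polynomial in $K$, $\sigma$ and $1/\sigma$. Since $Z^\circ$ refers to passive data, $\Lambda$ does not depend on the algorithm.

**Theorem 1.** *Under Assumptions 1 and 2, for every $r\in(0,1]$ and every algorithm $\pi$,*

$$|\Gamma(\pi)|\le\sqrt{G(\pi)\Lambda}+\Lambda.\tag{5}$$

*Consequently $|R^*-R^\circ|\le2\Lambda$, and*

$$\big|R(\pi)-R^*-G(\pi)\big|\le\sqrt{G(\pi)\Lambda}+3\Lambda.\tag{6}$$

Once $G(\pi)$ is large compared with $\Lambda$, the distance of $\pi$ from the optimum is essentially all that it spent on exploring. This applies to Thompson sampling, information-directed sampling and optimistic algorithms, whichever prior they use. Taking $G=0$ gives the next result.

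**Corollary 1.** *Under Assumptions 1 and 2, $R(\mathrm{GR}(P))-R^*$ is at most*

1. *$CN\ell^4/r^3$, if there are fixed unit vectors $u_n$ with $u_n^\top\theta_n\ge r$ almost surely;*
2. *$C_\rho N(\ell^4+\ell^2\sqrt d)$, if $\|\theta_n\|\ge\rho>0$ almost surely, where $C_\rho$ also depends on $\rho$;*
3. *$CN\ell\,T^{3/4}$, with no further condition.*

Case 1 holds, for example, when one feature has a known nonzero weight, whatever the prior on the others. Cases 2 and 3 allow centered priors.

The next proposition shows that the exponent in (5) cannot be lowered, and that some dependence on the size of the posterior mean is necessary.

**Proposition 1.** *Let $N=1$ and let $T$ be large enough.*

1. *There are a prior with $Z^\circ(1/2)=0$ and an algorithm with $G\ge cT$ and $\Gamma\ge c\sqrt G$.*
2. *For $d=1$ and $\theta$ uniform on $\{\pm T^{-1/2}\}$, there is an algorithm with $G\le\kappa\sqrt T$ and $\Gamma\ge c\sqrt T$.*

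A wrong prior can be viewed as unintended exploration, so Theorem 1 applies to it too. Call $\hat P$ *admissible* if each of its posteriors gives every $\theta_n$ a covariance of trace at most one. Priors satisfying Assumption 2 are admissible. So are Gaussian priors with $\operatorname{tr}\operatorname{Cov}(\theta_n)\le1$.

**Theorem 2.** *Under Assumptions 1 and 2, for every admissible $\hat P$ and every $r\in(0,1]$,*

$$R(\mathrm{GR}(\hat P))-R^*\le C\Big(\frac{\mathrm{KL}(P\,\|\,\hat P)}{r}+\Lambda\Big).$$

The assumed prior need not be close to the true one, or wider than it.

**Proof sketch.** We value an action $A$ in round $s$ by the total worth $Q_s(A)$ of all later posteriors, in all instances, if the remaining data were passive. These passive rounds occur only in the analysis. The return $\Gamma$ is proportional to the sum of the amounts by which $Q_s(A_s)$ exceeds the Gaussian average of $Q_s$.

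The main step bounds the Hessian of $Q_s$ by the current covariance $\boldsymbol\Sigma_s$, up to logarithms, however long the future is. The reason is that anything an observation reveals, and that matters for later rewards, would gradually be revealed by those rewards anyway. As $Q_s$ is even, it then fluctuates by only about $\|\boldsymbol\Sigma_s\|_F$ among the offered actions. The squares of these norms sum to a constant in each instance.

To profit from such small fluctuations, an algorithm must overrule the greedy choice, which is cheap only near ties. This gives the square root. The greedy choice itself differs from a random one only along $\mu_s$, and the variance in that direction sums to $O(\ell^2)$ per instance. Full proofs are in Appendices A–C.

## 4 MGR ALGORITHM

We turn to the metalearning problem of Peleg et al. In this section and the next, the following replaces Assumption 2, and constants may also depend on $\lambda$ and $r$.

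**Assumption 3.** The $\theta_n$ are independent draws from an unknown $P_*=\mathcal N(\mu_*,\boldsymbol\Sigma_*)$, where $2r\le\|\mu_*\|\le1/2$ and, for a known $\lambda>0$,

$$\boldsymbol\Sigma_*\in\mathcal S=\Big\{\boldsymbol\Sigma:\ \frac{\lambda}{d}\mathbf I\preceq\boldsymbol\Sigma\preceq\frac1{16d}\mathbf I\Big\}.$$

The factor $1/d$ compensates for actions of length about $\sqrt d$, and the numerical constants fix the unit of reward. The lower bound on $\|\mu_*\|$ says that the shared mean carries a fixed fraction of the signal.

The meta-greedy algorithm MGR runs the greedy rule in every instance with its current Gaussian estimate of the prior. Least squares on such adaptive data is biased. However, the conditional second moment of a greedy action is known. If $\kappa_2$ is the second moment of the maximum of $K$ independent standard normal variables, then

$$\mathbf S_s=\mathbb E_s[A_sA_s^\top]=\mathbf I+(\kappa_2-1)e_se_s^\top .$$

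Hence

$$Y_s=\mathbf S_s^{-1}A_sx_s\quad\text{satisfies}\quad\mathbb E[Y_s\mid\mathcal F_s,\Theta]=\theta_{(s)}.\tag{7}$$

Let $\theta_n'$ be the average of $Y_s$ over the first $\lfloor T/2\rfloor$ rounds of instance $n$, and $\theta_n''$ the average over its remaining rounds. The prior update is

$$\hat\mu_{n+1}=\Pi_{1/2}\Big(\frac1n\sum_{j\le n}\frac{\theta_j'+\theta_j''}2\Big),\qquad
\hat{\boldsymbol\Sigma}_{n+1}=\Pi_{\mathcal S}\Big(\frac1n\sum_{j\le n}\theta_j'\theta_j''^{\top}-\hat\mu_{n+1}\hat\mu_{n+1}^\top\Big).\tag{8}$$

Here $\Pi_{1/2}$ projects onto the ball of radius $1/2$. The Frobenius projection $\Pi_{\mathcal S}$ symmetrizes a matrix and clips its eigenvalues.

> **Algorithm 1: MGR**
>
> Set $\hat\mu_1=0$ and $\hat{\boldsymbol\Sigma}_1=\mathbf I/(16d)$. For $n=1,\dots,N$:
>
> 1. Run $\mathrm{GR}(\hat P_n)$ on instance $n$, with $\hat P_n=\mathcal N(\hat\mu_n,\hat{\boldsymbol\Sigma}_n)$.
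> 2. Compute $\theta_n'$ and $\theta_n''$ from (7).
> 3. Update the prior by (8).

Each round needs one rank-one posterior update, and each instance needs one eigendecomposition.

## 5 MGR REGRET

Theorem 2 turns the error of a prior into regret, so it remains to control that error.

**Lemma 1.** *Under Assumptions 1 and 3, if $T\ge d\ge2$, then $\mathbb E\,\mathrm{KL}(P_*\|\hat P_n)\le Cd^2/(d+n)$ for every $n$.*

**Theorem 3.** *Under Assumptions 1 and 3, if $2\le d\le T\le\exp(2r^2d)$, then*

$$R(\mathrm{MGR})-R^*\le\underbrace{Cd^2\ln(1+N/d)}_{\text{learning the prior}}+\underbrace{CN\ell^4}_{\text{never exploring}}.$$

*In contrast, every algorithm $\pi$ that opens each instance with $\tau$ uniformly random choices satisfies*

$$R(\pi)-R^*\ge N\big(\kappa r\tau/4-C\ell^4\big),$$

*even if it knows $P_*$.*

The proofs are in Appendices D and E. For scale, $R^*$ is at least of order $Nd$, since half of the directions remain unobserved during the first $d/2$ rounds of each instance.

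Peleg et al. measure regret relative to an algorithm that knows the prior and has $\tau\ge d$ forced rounds. By Theorem 3, the regret of MGR relative to any such algorithm is at most $-cNd$ once $d\ge C\ell^4$ and $N\ge Cd$.

## 6 RELATED WORK

Metalearning a bandit prior was studied by Bastani et al. (2022), Kveton et al. (2021), Basu et al. (2021) and Simchowitz et al. (2021). These works bound Bayesian regret, or compare an algorithm with its counterpart that knows the prior.

Peleg et al. (2022) obtain relative regret $\tilde O(d^{5/2}\sqrt{NT})$ after $\tilde O(d^3)$ exploration instances. Their bound is sublinear in $N$ and needs no lower bound on $\|\mu_*\|$. It covers the ball, truncated Gaussian actions and radially monotone action distributions. Theorem 3 treats Gaussian actions only, but uses the stronger benchmark $R^*$.

Kannan et al. (2018), Bastani et al. (2021) and Kim and Oh (2024) show that diverse contexts give the greedy rule small regret. Raghavan et al. (2023) compare a batched greedy rule with every other algorithm under an arbitrary prior. Their smoothed contexts are more general than ours, and their comparison loses a multiplicative factor that is at least of order $d$.

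The closest work is that of Singhvi et al. (2026), who find the limiting Bayes regret in a high-dimensional Gaussian model with fresh isotropic action sets. They observe that no offered action is more informative than another to first order, and show that Thompson sampling loses a factor strictly between one and two. An error that is negligible to first order can still be almost linear in $d$. Theorem 1 controls the lower-order terms, where the offered actions do differ, for general priors and all horizons. For independent arms, Sellke and Valiant (2026) compare the number of mistakes of Thompson sampling with the optimum.

**Table 1: Guarantees relative to another algorithm**

| | Prior | Instances | Benchmark | Guarantee |
|---|---|---|---|---|
| Peleg et al. (2022) | Gaussian | $N$ | same algorithm, with forced rounds | additive $\tilde O(d^{5/2}\sqrt{NT})$ |
| Raghavan et al. (2023) | arbitrary | 1 | optimum | factor growing with $d$ |
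| Singhvi et al. (2026) | Gaussian | 1 | optimum | first-order limit |
| Corollary 1, case 1 | bounded, in a half-space | $N$ | optimum | additive $O(N\log^4T)$ |

Several of our tools are adapted from elsewhere. Identity (11) is a performance-difference argument (Kakade and Langford, 2002). The variance accounting in Lemmas 2 and 3(a) is familiar from pinning and stochastic localization (Montanari, 2008; Eldan, 2020). Lemma 4 represents a bilinear form by a martingale, in the manner of Gundy and Varopoulos (1979), and uses the moment argument of Khasminskii (1959). The chain-rule step in Theorem 2 follows Barron (1998). The estimator in Section 4 combines inverse-covariance weighting (Dani et al., 2007) with split-sample moments (Kong et al., 2020).

## 7 CONCLUSIONS

With Gaussian action sets and posterior means away from zero, the return on exploration grows only as the square root of its cost, up to logarithms. This identifies the optimal regret up to a dimension-free polylogarithmic term per instance, and it allows a prior to be learned and used with no forced exploration.

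Three limitations remain. The constants grow polynomially with $K$, so continuous action sets are not covered. The proof uses the independence of orthogonal components of a Gaussian action. Finally, we do not know the best powers of $r$ and $\ell$, or whether the term linear in $N$ is necessary for the greedy rule.

## A RETURN ON EXPLORATION PROOF

### A.1 Posterior Covariance Bounds

Fix any algorithm. Given $\mathcal F_s$, the action $A_s$ is independent of $\Theta$. It is one of $K$ draws from $\gamma$, so its density relative to $\gamma$ is at most $K$. For an $\mathcal F_s$-measurable unit vector $e$ and matrix $\mathbf B\succeq0$, this gives

$$\mathbb E_s(e^\top A_s)^2\ge\frac1{2K^2},\qquad
\mathbb E_s\big[(e^\top A_s)^2(A_s^\top\mathbf BA_s+\sigma^2)\big]\le K(3\operatorname{tr}\mathbf B+\sigma^2).\tag{9}$$

The first bound holds because a real variable with density at most $b$ has second moment at least $1/(12b^2)$, and here $b=K/\sqrt{2\pi}$. The second follows from the Gaussian fourth-moment formula.

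Let $U$ be a square-integrable function of $\Theta$ and of the history before round $s$. For $u\ge s$ and an $\mathcal F_u$-measurable vector $H$, define

$$D_uU=\mathbb E_u[(\theta_{(u)}-\mu_u)U],\qquad \zeta_u[H]=(A_u^\top H)(x_u-A_u^\top\mu_u).$$

The variable $\zeta_u[H]$ is $\mathcal F_{u+1}$-measurable. Conditional independence gives

$$\mathbb E_u\,\zeta_u[H]=0,\qquad \mathbb E_u\big[U\zeta_u[H]\big]=H^\top\,\mathbb E_u[A_uA_u^\top]\,D_uU.\tag{10}$$

**Lemma 2.** *With $c_0=4K^5(3+\sigma^2)$,*

$$\|D_uU\|^2\le c_0\,\mathbb E_u(\mathbb E_{u+1}U-\mathbb E_uU)^2,\qquad \sum_{u\ge s}\mathbb E_s\|D_uU\|^2\le c_0\operatorname{Var}(U\mid\mathcal F_s).$$

*Proof.* Let $e$ be a unit vector along $D_uU$, and let $\Delta=\mathbb E_{u+1}U-\mathbb E_uU$. Then

$$\frac{\|D_uU\|}{2K^2}\overset{(a)}\le\mathbb E_u\big[U\zeta_u[e]\big]\overset{(b)}=\mathbb E_u\big[\Delta\,\zeta_u[e]\big]\overset{(c)}\le\sqrt{K(3+\sigma^2)\,\mathbb E_u\Delta^2},$$

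where $(a)$ uses (9) and (10), $(b)$ uses that $\zeta_u[e]$ is centered and $\mathcal F_{u+1}$-measurable, and $(c)$ uses Cauchy–Schwarz and (9) with $\mathbf B=\boldsymbol\Sigma_u$. The second claim follows from orthogonality of martingale increments. ∎

**Lemma 3.** *For every algorithm,*

$$\text{(a)}\ \ \sum_s\mathbb E\|\boldsymbol\Sigma_s\|_F^2\le c_0N,\qquad\qquad \text{(b)}\ \ \sum_s\mathbb E[\mu_s^\top\boldsymbol\Sigma_s\mu_s]\le CN\ell^2.$$

*Proof.* Fix an instance, call its parameter $\theta$, and index its rounds by $t=1,\dots,T$. If $U$ is the $i$th coordinate of $\theta$, then $D_tU$ is the $i$th column of $\boldsymbol\Sigma_t$. Summing Lemma 2 over $i$, and then over instances, gives (a).

For (b), let $e$ be an $\mathcal F_t$-measurable unit vector, and put $v_k=\mathbb E_t[e^\top\boldsymbol\Sigma_{t+k}e]$ for $t+k\le T$. Apply Lemma 2 with $U=e^\top\theta$. Since $\|\boldsymbol\Sigma e\|\ge e^\top\boldsymbol\Sigma e$, Jensen's inequality gives $v_k-v_{k+1}\ge v_k^2/c_0$. Thus $1/v_k$ grows by at least $1/c_0$ per step, and $v_k\le c_0/(k+1)$.

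Set $\mu_t=0$ for $t\le0$ and $q_t=\mathbb E\|\mu_t\|^2$. The sequence $q_t$ is nondecreasing and lies in $[0,1]$. With $j_0=\lfloor\log_2T\rfloor$, write

$$\mu_t=\sum_{j=0}^{j_0}M_{t,j},\qquad M_{t,j}=\mu_{t+1-2^j}-\mu_{t+1-2^{j+1}}.$$

Each $M_{t,j}$ is either identically zero or $\mathcal F_{t+1-2^j}$-measurable. The bound on $v_k$ with $k=2^j-1$, and the martingale property of the means, give

$$\mathbb E[M_{t,j}^\top\boldsymbol\Sigma_tM_{t,j}]\le c_02^{-j}\,\mathbb E\|M_{t,j}\|^2=c_02^{-j}\big(q_{t+1-2^j}-q_{t+1-2^{j+1}}\big).$$

In the sum over $t$, each increment of $q$ appears at most $2^j$ times, so that sum is at most $c_0$. Cauchy–Schwarz over $j$ yields $\sum_t\mathbb E[\mu_t^\top\boldsymbol\Sigma_t\mu_t]\le c_0(j_0+1)^2$. ∎

### A.2 Return Decomposition

Let $h:\mathbb R^d\to\mathbb R$ be smooth, with $\|\nabla^2h\|_{\rm op}\le L$. Define $J_s[\nu]$ as the expectation of $\sum_{u\ge s}h(\mu_u)$ when the posterior of $\Theta$ before round $s$ is $\nu$ and all rounds from $s$ on are passive. Put $J_{NT+1}=0$.

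Let $\nu_s$ be the posterior of $\Theta$ given $\mathcal F_s$. For $A\in\mathbb R^d$, draw $\Theta\sim\nu_s$ and an independent $z\sim\mathcal N(0,1)$. Observe $x=A^\top\theta_{(s)}+\sigma z$, and let $\nu_s^{A,x}$ be the updated posterior. Averaging over $x$, define

$$Q_s(A)=\mathbb E_x\,J_{s+1}[\nu_s^{A,x}],\qquad \alpha_s=\mathbb E_sQ_s(A_s)-\int Q_s\,d\gamma .$$

By construction, $J_s[\nu_s]=h(\mu_s)+\int Q_s\,d\gamma$ and $\mathbb E_sJ_{s+1}[\nu_{s+1}]=\mathbb E_sQ_s(A_s)$. Subtracting and telescoping,

$$\sum_s\mathbb E\,h(\mu_s)-\sum_s\mathbb E^\circ h(\mu_s)=\sum_s\mathbb E\,\alpha_s.\tag{11}$$

### A.3 Hessian of the Action Value

**Lemma 4.** *The function $Q_s$ is even and twice continuously differentiable. For every $A$ and every unit vector $e$, with $v=e^\top\boldsymbol\Sigma_se$,*

$$|e^\top\nabla^2Q_s(A)\,e|\le CL\ell^{3/2}\big(v+\sqrt v/T\big).$$

*Moreover, $\|\nabla^2Q_s(A)\|_F^2\le CL^2\ell^3\big(\|\boldsymbol\Sigma_s\|_F^2+T^{-2}\big)$.*

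*Proof.* The observations $(A,x)$ and $(-A,-x)$ give the same posterior, and the noise is symmetric, so $Q_s$ is even.

For the rest of the proof, fix $\nu_s$ and work in the experiment that defines $Q_s(A)$: round $s$ plays $A$, and all later rounds are passive. Lemma 2 applies to these later rounds. For square-integrable functions $U,W$ of $(\Theta,x)$, set

$$\mathcal B(U,W)=\sum_{u>s}\mathbb E\big[(D_uU)^\top\nabla^2h(\mu_u)\,D_uW\big].$$

Put $f=e^\top(\theta_{(s)}-\mu_s)$. Both $f$ and $z$ are functions of $(\Theta,x)$.

**Step 1: a formula for the Hessian.** We claim that

$$\sigma^2\,e^\top\nabla^2Q_s(A)\,e=\mathcal B(fz,fz)-\mathcal B(f^2z,z).\tag{12}$$

We have $Q_s(A)=\sum_{u>s}\mathbb E\,h(\mu_u)$, so fix $u$. The passive data of rounds $s+1,\dots,u-1$ do not depend on $A$ or $z$, so we may condition on them first. Let $\langle\cdot\rangle$ denote the resulting posterior average over $\Theta$, which does not depend on $A$.

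Write $y=x-A^\top\mu_s$ and $\vartheta=\theta_{(u)}$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density evaluated at $y-A^\top(\theta_{(s)}-\mu_s)=\sigma z$. The conditional expectation of $h(\mu_u)$ is

$$\int p\,h(m)\,dy,\qquad p=\langle\varphi\rangle,\quad m=\langle\vartheta\varphi\rangle/p .$$

Let a dot denote differentiation in $A$ along $e$, at fixed $y$. Then

$$\dot\varphi=fz\varphi/\sigma,\qquad\partial_y\varphi=-z\varphi/\sigma,\qquad\ddot\varphi=f^2\partial_y^2\varphi,$$

and therefore $\dot m=D_u(fz)/\sigma$ and $\partial_ym=-D_uz/\sigma$.

Put $\psi=h(m)+\nabla h(m)^\top(\vartheta-m)$. The first derivative of $p\,h(m)$ is $\langle\dot\varphi\psi\rangle$. Since $\dot\psi=(\vartheta-m)^\top\nabla^2h(m)\,\dot m$, the second derivative is

$$p\,\dot m^\top\nabla^2h(m)\,\dot m+\langle f^2\psi\,\partial_y^2\varphi\rangle .$$

Integrate the last term by parts in $y$, using $\partial_y\psi=(\vartheta-m)^\top\nabla^2h(m)\,\partial_ym$:

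$$\int\langle f^2\psi\,\partial_y^2\varphi\rangle\,dy=\frac1\sigma\int\langle f^2z\varphi\,\partial_y\psi\rangle\,dy=-\frac1{\sigma^2}\int p\,\big(D_u(f^2z)\big)^\top\nabla^2h(m)\,D_uz\;dy .$$

Averaging over the passive data and summing over $u$ gives (12).

Because $\Theta$ is bounded, all these integrands are dominated by one function of $y$ with Gaussian decay, uniformly in the passive data and locally uniformly in $A$. This justifies the differentiation and the integration by parts, and shows that the second derivatives are continuous.

**Step 2: two bounds on $\mathcal B$.** Lemma 2 and Cauchy–Schwarz give

$$|\mathcal B(U,W)|\le c_0L\|U\|_2\|W\|_2.\tag{13}$$

We also claim that, for every $k\ge1$,

$$|\mathcal B(U,W)|\le CL\|W\|_\infty\big(k\|U\|_1+\exp(-k)\|U\|_2\big).\tag{14}$$

By homogeneity, take $L=\|W\|_\infty=1$. Define

$$H_u=\nabla^2h(\mu_u)D_uW,\qquad S=\sum_{u>s}\|H_u\|^2,\qquad X=\sum_{u>s}\zeta_u[H_u].$$

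In passive rounds $\mathbb E_u[A_uA_u^\top]=\mathbf I$, so (10) gives $\mathcal B(U,W)=\mathbb E[UX]$. We show that $X$ has exponential tails.

By Lemma 2, $\mathbb E_u\sum_{u'\ge u}\|H_{u'}\|^2\le c_0$ for every $u>s$. In particular $\|H_u\|^2\le c_0$. For each integer $j\ge1$,

$$S^j\le j!\sum_{u_1\le\dots\le u_j}\|H_{u_1}\|^2\cdots\|H_{u_j}\|^2.$$

Conditioning successively, starting from the last index, gives $\mathbb ES^j\le j!\,c_0^j$. Hence $\mathbb E\exp(S/(2c_0))\le2$.

Given $\mathcal F_u$ and $\Theta$, the variable $\zeta_u[H_u]$ is a product of two centered Gaussians, with variances $\|H_u\|^2$ and at most $4+\sigma^2$. With $b=2\sqrt{4+\sigma^2}$, Cauchy–Schwarz gives $\mathbb E_u|\zeta_u[H_u]|^j\le j!\,(b\|H_u\|)^j$. Take $\beta=\pm1/(2b\sqrt{c_0})$, so that $|\beta|b\|H_u\|\le1/2$. Since $\mathbb E_u\zeta_u[H_u]=0$, summing the exponential series gives

$$\mathbb E_u\exp\big(\beta\zeta_u[H_u]\big)\le1+2\beta^2b^2\|H_u\|^2\le\exp\big(\|H_u\|^2/(2c_0)\big).$$

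Thus $\mathbb E\exp(\beta X-S/(2c_0))\le1$, and Cauchy–Schwarz yields $\mathbb E\exp(\beta X/2)\le\sqrt2$. Using both signs, $\mathbb E\exp(|X|/c_1)\le3$ with $c_1=4b\sqrt{c_0}$. It follows that

$$\mathbb E\big[X^2\,\mathbf 1\{|X|>4c_1k\}\big]\le C\exp(-2k).$$

Splitting $\mathbb E[UX]$ at $|X|=4c_1k$ proves (14).

**Step 3: conclusion.** The variables $f$ and $z$ are independent, with $|f|\le2$ and $\mathbb Ef^2=v$. Therefore

$$\|fz\|_2^2=v,\qquad\|f^2z\|_1\le v,\qquad\|f^2z\|_2\le2\sqrt v .$$

By (13), the first term of (12) is at most $c_0Lv$ in absolute value. In the second argument of the other term, split $z=z_1+z_2$, where $z_1=z\,\mathbf 1\{|z|\le3\sqrt\ell\}$ and $\|z_2\|_2\le C/T$. Apply (14) with $k=\ell$ to $z_1$, and (13) to $z_2$:

$$|\mathcal B(f^2z,z)|\le CL\sqrt\ell\,\big(\ell v+\sqrt v/T\big)+CL\sqrt v/T.$$

This proves the first bound of the lemma. Square it and sum over an orthonormal eigenbasis $(e_i)$ of $\nabla^2Q_s(A)$. The second bound follows, because $\sum_i(e_i^\top\boldsymbol\Sigma_se_i)^2\le\|\boldsymbol\Sigma_s\|_F^2$ and $\sum_ie_i^\top\boldsymbol\Sigma_se_i\le1$. ∎

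### A.4 Selection in a Single Round

**Lemma 5.** *Let $Q$ be even and twice continuously differentiable, with $\|\nabla^2Q\|_F\le\delta$ everywhere. Let $A$ be selected by any rule from independent $A^{(1)},\dots,A^{(K)}\sim\gamma$, and put $\alpha=\mathbb EQ(A)-\int Q\,d\gamma$. Then $|\alpha|\le\sqrt K\,\delta$.*

*Further, let $e$ be a unit vector, let $\beta=\sup|e^\top\nabla^2Q\,e|$, and let $A^{\rm g}$ be the candidate maximizing $e^\top A^{(k)}$. For every $w>0$,*

$$|\alpha|\le w\,\mathbb E[e^\top(A^{\rm g}-A)]+C\delta^2/w+K\beta .$$

*Proof.* The gradient of $Q$ is odd, so it has mean zero. Applying the Gaussian Poincaré inequality $\operatorname{Var}_\gamma F\le\int\|\nabla F\|^2d\gamma$ twice gives $\operatorname{Var}_\gamma Q\le\delta^2$. The first claim follows, since the law of $A$ is at most $K\gamma$.

Write $A^{(k)}=t_ke+B_k$ with $B_k\perp e$. All the $t_k$ and $B_k$ are independent. Put $\bar Q=\mathbb EQ(B_k)$. The same argument on $e^\perp$ gives $\operatorname{Var}Q(B_k)\le\delta^2$. The function $\partial_eQ$ is odd and $\delta$-Lipschitz, so $\partial_eQ(B_k)$ has mean zero and variance at most $\delta^2$. By Taylor's formula,

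$$|Q(A^{(k)})-Q(B_k)-t_k\,\partial_eQ(B_k)|\le\beta t_k^2/2.\tag{15}$$

The index of $A^{\rm g}$ depends only on the $t_k$. Hence (15) gives $|\mathbb EQ(A^{\rm g})-\bar Q|\le K\beta/2$. It also gives $|\int Q\,d\gamma-\bar Q|\le\beta/2$.

It remains to compare $A$ with $A^{\rm g}$. Pointwise,

$$|Q(A)-Q(A^{\rm g})|\le w\,e^\top(A^{\rm g}-A)+\sum_{i<j}\big(|Q(A^{(i)})-Q(A^{(j)})|-w|t_i-t_j|\big)_+ .$$

Let $y_k=|Q(B_k)-\bar Q|+|\partial_eQ(B_k)|+\delta$, so that $\|y_k\|_2\le3\delta$. Since $\beta\le\delta$, (15) gives $|Q(A^{(k)})-\bar Q|\le y_k(1+t_k^2)$.

Fix $i<j$, and put $y=y_i+y_j$, $a=(t_i-t_j)/\sqrt2$ and $b=(t_i+t_j)/\sqrt2$. These three variables are independent, and $a,b$ are standard normal. The $(i,j)$ term of the sum is at most

$$\big(y(1+a^2+b^2)-w|a|\big)_+\le\big(y(1+b^2)-w|a|/2\big)_++|a|\big(y|a|-w/2\big)_+ .$$

The density of $a$ is at most $1/2$, so the average of the first part over $a$ is at most $y^2(1+b^2)^2/w$. The second part is at most $y^2|a|^3/(2w)$. Both have expectation at most $C\delta^2/w$. ∎

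### A.5 Proof of Theorem 1

Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define

$$h_\pm(\mu)=\big(1-\omega(\|\mu\|/r)\big)\|\mu\|\pm r\,\omega(\|\mu\|/r).$$

These functions are constant near the origin. The Hessian of a radial function $\phi(\|\mu\|)$ has eigenvalues $\phi''$ and $\phi'/\|\mu\|$, so $\|\nabla^2h_\pm\|_{\rm op}\le C/r$. Also,

$$\frac r2\,\mathbf 1\{\|\mu\|\le r/2\}\le\pm\big(h_\pm(\mu)-\|\mu\|\big)\le2r\,\mathbf 1\{\|\mu\|<r\}.\tag{16}$$

Take $h$ to be either function. By Lemma 4, Lemma 5 applies to $Q_s$, given $\mathcal F_s$, with

$$\delta_s^2=Cr^{-2}\ell^3\big(\|\boldsymbol\Sigma_s\|_F^2+T^{-2}\big).$$

When $\|\mu_s\|>r/2$, take $e=\mu_s/\|\mu_s\|$. The corresponding $\beta$ is at most

$$\beta_s=Cr^{-3}\ell^{3/2}\big(\mu_s^\top\boldsymbol\Sigma_s\mu_s+T^{-1}\big).$$

Let $g_s=\mathbb E_s[\max_{A\in\mathcal A_s}A^\top\mu_s-A_s^\top\mu_s]$, so that $G=\sum_s\mathbb Eg_s$. Fix $\eta>0$. If $\|\mu_s\|>r/2$, the second part of Lemma 5 with $w=\eta\|\mu_s\|/\kappa$ gives

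$$\kappa|\alpha_s|\le\eta g_s+C\delta_s^2/(\eta r)+C\beta_s .$$

If $\|\mu_s\|\le r/2$, its first part gives

$$\kappa|\alpha_s|\le\kappa\sqrt K\,\delta_s\le\kappa r/4+C\delta_s^2/r .$$

Put $Z=\sum_s\mathbb P(\|\mu_s\|\le r/2)$, with probabilities taken under $\pi$. Summing over $s$ and using Lemma 3,

$$\kappa\sum_s\mathbb E|\alpha_s|\le\eta G+\frac{\kappa rZ}4+C\Big(1+\frac1\eta\Big)\frac{N\ell^4}{r^3}.$$

On the other hand, (11) and (16) for $h=h_\pm$ give

$$\pm\Gamma+\frac{\kappa rZ}2-2\kappa rZ^\circ(r)\le\kappa\sum_s\mathbb E|\alpha_s| .$$

For $C_\star$ large enough, the last two displays imply $|\Gamma|+\kappa rZ/4\le\eta G+\Lambda/(4\eta)+\Lambda$. Taking the infimum over $\eta$,

$$|\Gamma|+\frac{\kappa rZ}4\le\sqrt{G\Lambda}+\Lambda.\tag{17}$$

This proves (5). By (3), the greedy algorithm has regret at most $R^\circ+\Lambda$. Every algorithm has regret at least $R^\circ+G-\sqrt{G\Lambda}-\Lambda\ge R^\circ-5\Lambda/4$. Hence $|R^*-R^\circ|\le2\Lambda$, and (6) follows from (3) and (5). ∎

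### A.6 Proof of Corollary 1

By (6), the excess regret of $\mathrm{GR}(P)$ is at most $3\Lambda$. In case 1, $\|\mu_s\|\ge u_n^\top\mu_s\ge r$ throughout instance $n$, so $Z^\circ(r)=0$. In case 3, use $Z^\circ(r)\le NT$ and $r=\min\{1,\ell T^{-1/4}\}$.

In case 2, let $r\le\rho^2/8$. Consider an instance with parameter $\theta$ after $k\ge1$ passive rounds, and let $\mu$ be the posterior mean. Let $\bar Y$ be the average of $A_sx_s$ over those rounds, and put $e=\bar Y/\|\bar Y\|$. Given $\theta$, the summands are independent with mean $\theta$, and their projections on unit vectors have fourth moments at most $C$. Hence

$$\mathbb E\big(\theta^\top(\bar Y-\theta)\big)^4\le C/k^2,\qquad\mathbb E\|\bar Y-\theta\|^4\le Cd^2/k^2.$$

If $\|\mu\|<r$, the posterior expectation of $2r-e^\top\theta$ exceeds $r$. So $r\,\mathbb P^\circ(\|\mu\|<r)\le\mathbb E^\circ(2r-e^\top\theta)_+$.

The event $\theta^\top\bar Y<\rho^2/2$ has probability at most $C_\rho/k^2$, and on it $(2r-e^\top\theta)_+\le2$. Outside this event, $(2r-e^\top\theta)_+$ is at most $2r$, and it is positive only if $\|\bar Y\|>\rho^2/(4r)$. That in turn forces $\|\bar Y-\theta\|>\rho^2/(8r)$. By Markov's inequality,

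$$r\,\mathbb P^\circ(\|\mu\|<r)\le C_\rho\big(k^{-2}+r\min\{1,(r^2d/k)^2\}\big).$$

The first round of an instance contributes at most $r$. Summing gives $rZ^\circ(r)\le C_\rho N(1+r^3d)$. Now take $r=(\rho^2/8)\min\{1,(\ell^4/d)^{1/6}\}$. ∎

## B LOWER BOUNDS ON THE RETURN

**Proof of Proposition 1, part 1.** Take $d=T+1$ and $\theta=(1/2,\vartheta)$. The $T$ coordinates of $\vartheta$ are independent, with density $2\sqrt T\cos^2(\pi\sqrt T\,y)$ on $|y|\le1/(2\sqrt T)$. This density has Fisher information $4\pi^2T$. Assumption 2 holds, and $Z^\circ(1/2)=0$.

Between the first two offered actions, the algorithm picks the one whose last $T$ coordinates have the larger norm. Its actions have conditional mean zero, so $G=\kappa\sum_t\mathbb E\|\mu_t\|\in[\kappa T/2,\kappa T]$.

The first coordinate of $\theta$ is known, so only the last $T$ coordinates of an action affect learning. In round $i$ these are distributed as $\sqrt{\max(\chi_i,\chi_i')}\,e_i$, where $e_i$ is a uniform unit vector and $\chi_i,\chi_i'$ are $\chi^2_T$ variables, all independent. For the passive algorithm they are distributed as $\sqrt{\chi_i}\,e_i$.

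Precisions of independent Gaussian observations in the same direction add. So the algorithm's posterior before round $t$ can be realized by adding to the passive data one observation along $\sqrt{\varepsilon_i}\,e_i$ for each $i<t$, where $\varepsilon_i=(\chi_i'-\chi_i)_+$.

Let $\mathcal E$ be the event $\sum_{i\le T}\max(\chi_i,\chi_i')\,e_ie_i^\top\preceq16T\,\mathbf I$. The Gram matrix of the chosen vectors is dominated by that of $2T$ standard Gaussian vectors. The usual bound on the largest singular value of a Gaussian matrix therefore gives $\mathbb P(\mathcal E)\ge1-\exp(-T)$.

Condition on all the $\chi_i,\chi_i',e_i$, on the event $\mathcal E$, and add the extra observations one at a time. The van Trees inequality (Gill and Levit, 1995) states that the expected posterior covariance is at least the inverse of the sum of the Fisher information matrices of the prior and the data. At every stage, the posterior variance $v$ of $e_i^\top\vartheta$ therefore has mean at least $1/(4\pi^2T+16T/\sigma^2)$.

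Adding observation $i$ moves the posterior mean of $e_i^\top\vartheta$ with variance at least $\varepsilon_iv^2/(\sigma^2+\varepsilon_iv)$, the value for the best linear predictor. This expression is convex and increasing in $v$, and $\varepsilon_i\le16T$ on $\mathcal E$. Its mean is thus at least $c\,\varepsilon_i/T^2$. By the central limit theorem, $\mathbb E[\varepsilon_i\mathbf 1_{\mathcal E}]\ge c\sqrt T$ for large $T$.

Write $\mu_t^\circ$ for the passive posterior mean in this coupling. Orthogonality of martingale increments gives

$$\mathbb E\|\mu_t-\mu_t^\circ\|^2\ge c(t-1)T^{-3/2}.$$

The function $V\mapsto\sqrt{1/4+\|V\|^2}$ has Hessian at least $\mathbf I/2$ on $\|V\|\le1/2$, and $\mu_t^\circ$ is a conditional expectation of $\mu_t$. Hence $\mathbb E\|\mu_t\|-\mathbb E\|\mu_t^\circ\|\ge c(t-1)T^{-3/2}$. Summing over $t$ gives $\Gamma\ge c\sqrt T\ge c\sqrt G$.

**Part 2.** Pick the offered action of largest absolute value. It has mean zero, so $G=\kappa\sum_t\mathbb E|\mu_t|\le\kappa\sqrt T$.

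Neither this algorithm nor the passive one uses the rewards. Let $v_t=\sum_{i<t}A_i^2$, and let $\Phi$ be the standard normal distribution function. Given the actions,

$$\mathbb E|\mu_t|=\mathbb E[\theta\operatorname{sign}\mu_t]=T^{-1/2}\Big(2\Phi\big(\sqrt{v_t/T}/\sigma\big)-1\Big).$$

By the law of large numbers, $v_t/t$ tends to $1$ for the passive algorithm and to a constant $b>1$ for ours. Therefore

$$\frac{\Gamma}{\sqrt T}\longrightarrow2\kappa\int_0^1\Big[\Phi\big(\sqrt{by}/\sigma\big)-\Phi\big(\sqrt y/\sigma\big)\Big]dy>0.\qquad∎$$

## C MISSPECIFIED PRIOR

**Proof of Theorem 2.** Assume that the divergence is finite, and run $\mathrm{GR}(\hat P)$. Let $\tilde\mu_s$ be the posterior mean under $\hat P$, and put $\Delta_s=\|\mu_s-\tilde\mu_s\|$. Let $p_s$ and $\tilde p_s$ be the conditional densities of $(A_s,x_s)$ given the history, under $P$ and $\hat P$ respectively. The action has the same law under both. The chain rule and data processing give

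$$\sum_s\mathbb E\,\mathrm{KL}(p_s\|\tilde p_s)\le\mathrm{KL}(P\|\hat P).$$

Let $e$ be a unit vector along $\mu_s-\tilde\mu_s$, and let $F=(e^\top A_s)(x_s-A_s^\top\tilde\mu_s)$. Its mean is zero under $\tilde p_s$, and at least $\Delta_s/(2K^2)$ under $p_s$ by (9). By (9) and admissibility, both of its second moments are at most $C(1+\Delta_s^2)$. Cauchy–Schwarz, and the bound of squared Hellinger distance by KL divergence, give

$$\frac{\Delta_s^2}{4K^4}\le\int\big(\sqrt{p_s}-\sqrt{\tilde p_s}\big)^2\int F^2\big(\sqrt{p_s}+\sqrt{\tilde p_s}\big)^2\le C(1+\Delta_s^2)\,\mathrm{KL}(p_s\|\tilde p_s).$$

Hence $\sum_s\mathbb E\min\{1,\Delta_s^2\}\le C\,\mathrm{KL}(P\|\hat P)$.

We have $\mathbb E_sA_s=\kappa e_s$. For $\mu_s\ne0$ we also have $\big\|\mu_s/\|\mu_s\|-e_s\big\|\le2\Delta_s/\|\mu_s\|$. So the cost in round $s$ is

$$g_s=\kappa\big(\|\mu_s\|-e_s^\top\mu_s\big)\le2\kappa\min\big\{\|\mu_s\|,\ \Delta_s^2/\|\mu_s\|\big\}.$$

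This is at most $\kappa r$ when $\|\mu_s\|\le r/2$, and at most $(4\kappa/r)\min\{1,\Delta_s^2\}$ otherwise. Using (17),

$$G\le\frac Cr\,\mathrm{KL}(P\|\hat P)+\kappa rZ\le\frac Cr\,\mathrm{KL}(P\|\hat P)+\frac G2+12\Lambda .$$

Solving for $G$ and substituting in (6) completes the proof. ∎

## D PRIOR ESTIMATION ERROR

**Proof of Lemma 1.** By (9), $\|\mathbf S_s^{-1}\|_{\rm op}\le2K^2$, and

$$\mathbb E\big[\|Y_s\|^2\mid\mathcal F_s,\Theta\big]\le Cd\big(1+\|\theta_{(s)}\|^2\big).$$

By (7), the errors $Y_s-\theta_{(s)}$ are martingale differences given $\Theta$. Condition on $\theta_n$ and on the history before the relevant half of instance $n$. Since $T\ge d$, each of $\theta_n'$ and $\theta_n''$ then has mean $\theta_n$ and expected squared norm at most $C(1+\|\theta_n\|^2)$.

By the tower property, given the earlier instances,

$$\mathbb E\theta_n'=\mathbb E\theta_n''=\mu_*,\qquad\mathbb E[\theta_n'\theta_n''^\top]=\boldsymbol\Sigma_*+\mu_*\mu_*^\top,\qquad\mathbb E\|\theta_n'\theta_n''^\top\|_F^2\le C .$$

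The errors of different instances are therefore orthogonal, and both averages in (8) have mean squared error at most $C/n$. Projection onto a convex set containing the truth does not increase the error. Also, $\|\hat\mu\hat\mu^\top-\mu_*\mu_*^\top\|_F\le\|\hat\mu-\mu_*\|$ on the ball of radius $1/2$. Thus

$$\mathbb E\|\hat\mu_{n+1}-\mu_*\|^2+\mathbb E\|\hat{\boldsymbol\Sigma}_{n+1}-\boldsymbol\Sigma_*\|_F^2\le C/n .$$

Let $w_1,\dots,w_d\in[16\lambda,1/(16\lambda)]$ be the eigenvalues of $\hat{\boldsymbol\Sigma}_n^{-1/2}\boldsymbol\Sigma_*\hat{\boldsymbol\Sigma}_n^{-1/2}$. Then

$$2\,\mathrm{KL}(P_*\|\hat P_n)=(\hat\mu_n-\mu_*)^\top\hat{\boldsymbol\Sigma}_n^{-1}(\hat\mu_n-\mu_*)+\sum_i(w_i-1-\ln w_i).$$

This is always at most $Cd$. Since $w-1-\ln w\le C(w-1)^2$ on the stated interval, it is also at most $Cd\|\hat\mu_n-\mu_*\|^2+Cd^2\|\hat{\boldsymbol\Sigma}_n-\boldsymbol\Sigma_*\|_F^2$. Its expectation is therefore at most $C\min\{d,d^2/n\}\le Cd^2/(d+n)$. ∎

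## E META ALGORITHM REGRET

**Proof of Theorem 3.** Given the earlier instances, any algorithm acts on instance $n$ as a single-instance algorithm facing $\theta_n\sim P_*$. Hence $R^*$ is $N$ times the single-instance optimum, and we may work one instance at a time. Write $X_P(\pi)$ for the single-instance regret of $\pi$ under a prior $P$, minus the optimum under $P$.

Let $u=\mu_*/\|\mu_*\|$ and $B=\{\theta:\|\theta\|\le1,\ u^\top\theta\ge r\}$. Since $r\le1/4$, Gaussian tail bounds give

$$p=P_*(B^c)\le\exp(-d/2)+\exp(-8r^2d)\le2T^{-4}\le1/8 .$$

Let $P$ be $P_*$ conditioned on $B$. It satisfies Assumption 2 and has $Z^\circ(r)=0$, so $\Lambda\le C\ell^4$.

Given $\theta$, the expected regret of any algorithm lies in $[0,2\kappa T\|\theta\|]$. The set $B^c$ thus contributes at most $CT\sqrt p\le C$ to the regret under $P_*$. Consequently, for every $\pi$,

$$|X_{P_*}(\pi)-(1-p)X_P(\pi)|\le C.\tag{18}$$

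Splitting the integral that defines the divergence over $B$ and $B^c$ gives

$$(1-p)\,\mathrm{KL}(P\|\hat P_n)\le\mathrm{KL}(P_*\|\hat P_n)+\ln2 .$$

The prior $\hat P_n$ is admissible, so Theorem 2 and (18) yield

$$X_{P_*}(\mathrm{GR}(\hat P_n))\le C\big(\mathrm{KL}(P_*\|\hat P_n)+\ell^4\big).$$

Take expectations, apply Lemma 1, and use $\sum_{n\le N}1/(d+n)\le\ln(1+N/d)$. This proves the first claim.

For the second claim, work under $P$. A uniformly random choice has cost $g_s=\kappa\|\mu_s\|\ge\kappa r$, so $G\ge\kappa r\tau$. By (6),

$$X_P(\pi)\ge G-\sqrt{G\Lambda}-3\Lambda\ge G/2-4\Lambda .$$

Then (18) gives $X_{P_*}(\pi)\ge\kappa r\tau/4-C\ell^4$. Summing over the instances completes the proof. ∎
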